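# Do Efficient Transformers Save Computation When the Reasoning Is Long?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2024) proved that Sparse and Linear Transformers need hidden dimension $\tilde\Omega(\sqrt L)$, and hence quadratic computation, to write out a regular dynamic program (DP). Their theorem assumes that the sequence length $L$ is proportional to the input length $n$. We determine how far this assumption can be relaxed. For the Sparse Transformer, the bound holds for every regular DP with $L=o(n^2)$, even if the model need only succeed on an exponentially small fraction of inputs. This range is sharp. For Edit Distance and Longest Increasing Subsequence, where $L=\Theta(n^2)$, we still prove a cost of $\tilde\Omega(L^2)$, and we do so for every block size. The Linear Transformer behaves differently: dimension $\tilde O(\sqrt w)$ suffices whenever at most $w$ values are awaiting use at any time. This answers the open question of Yang et al. on local DPs, and shows that its cost on the same two tasks is $\tilde\Theta(L^{3/2})$.

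## 1 Introduction

**Table 1.** Cost of generating a DP solution with a constant-depth model.

| Architecture | Problem | Yang et al. (2024) | This paper |
|---|---|---|---|
| Sparse, block size $\Theta(\sqrt L)$ | regular DP | $\tilde\Theta(L^2)$ if $L=\Theta(n)$ | $\tilde\Theta(L^2)$ if $L=o(n^2)$ |
| Sparse, best block size | ED, LIS | $O(L^2)$ | $\tilde\Theta(L^2)$ |
| Linear | ED, LIS | $O(L^2)$ | $\tilde\Theta(L^{3/2})$ |
| Linear | regular $m$-local DP, $m=\Theta(n)$ | $\tilde\Omega(mL)$ and $O(L^2)$ | $\tilde\Theta(mL)$ |

Language models that reason with Chain-of-Thought (CoT) often generate far more tokens than they read. Self-attention has quadratic cost, so these long generations are a natural place to use cheaper architectures such as the Sparse Transformer (Child et al., 2019) and the Linear Transformer (Katharopoulos et al., 2020).

Feng et al. (2023) modeled CoT as dynamic programming and showed that a standard Transformer of constant size can carry it out. Yang et al. (2024) showed that the two efficient architectures can do so with hidden dimension $O(\sqrt L)$. Their main theorem says that this dimension is also necessary, up to logarithms, which cancels the saving. However, the theorem requires $L=\Theta(n)$. Most DP tables are much larger than their input. The usual tables for Edit Distance (ED) and Longest Increasing Subsequence (LIS), for example, have $\Theta(n^2)$ entries. The existing argument weakens as $L$ grows: for the Sparse Transformer it gives dimension $\tilde\Omega(n/\sqrt L)$, which is trivial at $L=n^2$.

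We show that the dimension required by the Sparse Transformer in fact keeps growing. It is $\tilde\Omega(\sqrt L)$ for every regular DP with $L=o(n^2)$. At $L=n^{1.9}$, this raises the lower bound from about $n^{0.05}$ to about $n^{0.95}$. At $L=\Theta(n^2)$, some regular problems can be solved with constant dimension, but ED and LIS still cost $\tilde\Omega(L^2)$ for every block size. Extending the dimension bound to even one problem with polynomial $L\ge n^{2+\varepsilon}$ would give superlinear lower bounds for threshold circuits of every constant depth.

We then ask whether the Linear Transformer has the same limitation. For DPs in which each step looks back at most $m=\Theta(n)$ positions, Yang et al. proved a cost of $\tilde\Omega(mL)$ and left open whether it can be attained. We attain it, and extend the construction to DPs whose dependencies are arbitrarily long but few at any one time. So the two architectures, which have equal cost when $L=\Theta(n)$, are separated by a factor $\tilde\Theta(\sqrt L)$ on two textbook problems. Table 1 collects the results.

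**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathbb I[\cdot]$ for an indicator, and $\mathbf e_a$ for a standard basis vector. The logarithm $\log$ is binary. A tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\log L$. Errors are measured in the maximum norm.

## 2 Related Work

**Chain-of-Thought.** We use the framework of Feng et al. (2023) and Yang et al. (2024), and the latter is the closest earlier work. We borrow two of its ideas: counting the contents of an information bottleneck, and arranging stored values in the rows and columns of a linear attention state. Li et al. (2024) simulate circuits by placing their wiring in the positional embedding, a device that we also use. Li and Wang (2025) and Sun (2026) prove universality of sparse and linear attention, respectively, with a CoT designed for the simulation. Here the CoT is prescribed by the problem.

**Lower Bounds for Efficient Attention.** Jelassi et al. (2024), Arora et al. (2024) and Wen et al. (2025) bound the state that recurrent models need for copying and retrieval. It is well known that the receptive fields of stacked sliding windows add (Beltagy et al., 2020), and Cooper et al. (2026) use this to bound models with no global tokens. We combine this fact with a count of the global tokens. Ye et al. (2026) prove a size bound proportional to the block size for one layer of block-compressed attention on 2-Sum. Ding (2026) proves average-case bounds for one forward pass of top-$k$ attention. Our bounds concern the entire generation of a multi-layer model.

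**Forgetting in Linear Attention.** Overwriting is usually obtained by changing the architecture, through the delta rule (Schlag et al., 2021) or a decay factor (Sun et al., 2023; Peng et al., 2023). It is a familiar identity that decay amounts to giving later keys exponentially larger weights. We apply it row by row inside the unmodified Linear Transformer. Our memory layout groups values by lifetime, in the spirit of generational garbage collection (Lieberman and Hewitt, 1983). Proposition 5.4 adapts the observation that reversible automata cannot forget (see Ambainis et al., 2002).

## 3 Efficient Transformers

A model has $M$ layers, hidden dimension $D$, and $H\le D$ heads of dimension $d=\lceil D/H\rceil$. The token $\mathbf o_t$ at position $t$ is an integer vector of constant dimension. It is padded with zeros and added to a learnable positional embedding to give $\mathbf x_t^{(0)}$. Layer $l$ turns $\mathbf x_t^{(l-1)}$ into $\mathbf x_t^{(l)}$ by causal multi-head attention followed by a two-layer GeLU network of width $D$, each with a residual connection. Rounding the token coordinates of $\mathbf x_t^{(M)}$ gives $\mathbf o_{t+1}$. We measure the cost $T$ by the operation count used by Yang et al., with constant factors omitted.

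**Sparse Transformer.** Fix a block size $B$ and positive integer constants $k,c$, with $c\le B$ and $kB\le L$. The last $c$ positions of each block of $B$ positions are *global*. Position $t$ applies softmax attention to the window $(t-kB,t]$ and to the global positions up to $t$. The cost is
$$T=MLD\,(D+kB+cL/B).$$
A window of length $L$ gives the standard Transformer.

**Linear Transformer.** Let $\phi=\mathrm{elu}+1$, so that $\phi(y)=\exp(y)$ for $y\le0$ and $\phi(y)=y+1$ otherwise. A head with queries $\mathbf q_t$, keys $\mathbf k_t$ and values $\mathbf v_t$ outputs
$$\frac{\mathbf S_t^\top\phi(\mathbf q_t)}{\mathbf z_t^\top\phi(\mathbf q_t)},\qquad \mathbf S_t=\sum_{i\le t}\phi(\mathbf k_i)\mathbf v_i^\top,\qquad \mathbf z_t=\sum_{i\le t}\phi(\mathbf k_i).$$
The *plain recurrence* stores these two sums. The *rescaled recurrence* computes the same function with the usual running-maximum stabilization (Milakov and Gimelshein, 2018). It divides each row by the largest feature seen in that row and also stores the logarithm of the divisor. In either case, a layer carries at most $Hd(d+2)\le6D^2$ numbers from one position to the next. We call them its *accumulators*. The cost is $T=MLD^2$.

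## 4 Limits of Efficient Transformers in Long Reasoning Tasks

### 4.1 Problem formulation

The input is $\mathbf s\in\Sigma^n$, where $\Sigma$ is a set of integers containing $0$ and $1$. A DP visits states $i_1,\dots,i_N$ in an order that depends only on $n$. A transition function $f$ computes $\mathsf{dp}(i)$ from $i$ and at most $\kappa=O(1)$ *operands*. These are input symbols or earlier DP values, and their positions do not depend on $\mathbf s$. An absent operand is supplied as zero. The answer is $u(\mathsf{dp}(i_N))$. All integers are bounded by $\mathrm{poly}(L)$.

For upper bounds we keep the assumption of the earlier papers that $f$, $u$, and the maps giving the next state and its operand positions are *approximable*. This means that, for every constant $C$, a constant-size GeLU MLP with weights bounded by $\mathrm{poly}(L)$ computes the map within $L^{-C}$. Our lower bounds do not use this assumption.

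**Output format.** The full sequence is
$$s_1,\dots,s_n,\ \mid\ ,\ (i_1,\mathsf{dp}(i_1)),\dots,(i_N,\mathsf{dp}(i_N)),\ u(\mathsf{dp}(i_N)),$$
so $L=n+N+2$. The part after the separator is the *trace*. A model *solves* the DP if it generates the trace for every input. A DP is *regular* if distinct inputs have distinct traces. It is *$m$-local* if every operand of position $t$ lies in $[t-m,t)$.

**Log-precision Transformers.** Each stored number has $p$ bits, and log-precision means $p=O(\log L)$. Our lower bounds hold for every number format. Our Linear Transformer construction works in both of the following settings:

1. the plain recurrence, in floating point with $O(\log L)$ bits of mantissa and of exponent (Merrill and Sabharwal, 2023);
2. the rescaled recurrence, with numbers of polynomial magnitude and inverse-polynomial accuracy.

The known results are as follows.

**Theorem 4.1** (Yang et al., 2024, Theorems 4.2 and 4.4, Propositions 5.4 and 5.5). *Consider log-precision models with constant depth and a constant number of heads.*

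- *(a) The Sparse Transformer with $B=\Theta(\sqrt L)$ and the Linear Transformer can solve every DP with $D=O(\sqrt L)$.*
- *(b) If the DP is regular and $L=\Theta(n)$, both require $D=\tilde\Omega(\sqrt L)$.*
- *(c) If the DP is $m$-local with $m\ge n$, a Sparse Transformer with $B=\Theta(m)$ solves it with $D=O(1)$.*
- *(d) If the DP is regular and $m$-local with $m=\Theta(n)$, a Linear Transformer requires $D=\tilde\Omega(\sqrt m)$.*

### 4.2 Main results

Our first theorem strengthens part (b). It assumes no relation between $L$ and $n$, and it allows the two kinds of layer to be mixed.

**Theorem 4.2.** *Consider a regular DP and a model with $M_{\rm sp}$ sparse layers and $M_{\rm lin}$ linear layers, in any order and with any number of heads. Suppose that $M_{\rm sp}kB\le n/2$. If the model generates the correct trace on at least a fraction $|\Sigma|^{-n/4}$ of the inputs, then*
$$\frac{cM_{\rm sp}D}{B}+\frac{6M_{\rm lin}D^2}{n}\ \ge\ \frac{\log|\Sigma|}{4p}.$$
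*In particular, if all layers are sparse, then $T\ge L^2\log|\Sigma|/(4p)$.*

**Corollary 4.3.** *For every regular DP with $L=o(n^2)$, a constant-depth log-precision Sparse Transformer with $B=\Theta(\sqrt L)$ requires $D=\Omega(\sqrt L/\log L)$. If $|\Sigma|=L^{\Omega(1)}$, it requires $D=\Omega(\sqrt L)$.*

The last bound matches Theorem 4.1(a) up to a constant. Setting $L=\Theta(n)$ in Theorem 4.2 recovers both halves of Theorem 4.1(b).

The proofs are in Appendix B. The earlier argument charges $D$ numbers per layer to every position in the window. We observe that these vectors can be recomputed from the global positions and from the raw tokens in a window $M$ times as long. Increasing $D$ therefore does not increase what the window can carry. The rest of the input must pass through about $n/B$ global positions, so each must hold about $B$ symbols.

**Can the range be extended?** Not for all regular problems. Define the *repetition problem*, for any $N\ge n$, by
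$$\mathsf{dp}(i)=s_i\quad(i\le n),\qquad \mathsf{dp}(i)=\mathsf{dp}(i-n)\quad(n<i\le N).$$
It is regular and $(n+1)$-local. For $N=n^2$, Theorem 4.1(c) solves it with $B=\Theta(\sqrt L)$ and constant $D$.

This example keeps a copy of its input inside the window. Many natural DPs instead leave much of the input unused for a long time.

**Definition 4.4.** A DP is *delayed* if there is a constant $\alpha>0$ such that, for every large input length $n$, some $2^{\alpha n}$ or more inputs have pairwise distinct traces that share their first $\lfloor\alpha L\rfloor$ tokens.

**Theorem 4.5.** *Suppose a constant-depth log-precision Sparse Transformer solves a delayed DP. Then, whatever its block size,*
$$T=\tilde\Omega\big(L\cdot\min\{L,\,n\sqrt L\}\big).$$
*If $B=o(L)$, then also $D=\tilde\Omega(\min\{B,n\})$.*

We apply this to the DP formulations of ED and LIS used by Feng et al. (2023). For ED, the input consists of two strings $a,b$ of length $r=n/2$. The states $(i,j)\in[r]^2$ are visited row by row, the boundary values are $\mathsf{dp}(i,0)=i$ and $\mathsf{dp}(0,j)=j$, and with unit costs
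$$\mathsf{dp}(i,j)=\min\{\mathsf{dp}(i-1,j)+1,\ \mathsf{dp}(i,j-1)+1,\ \mathsf{dp}(i-1,j-1)+\mathbb I[a_i\ne b_j]\}.$$
For LIS, the states $(i,j)$ with $0\le j<i\le n$ are visited in lexicographic order. Here $\mathsf{dp}(i,0)=1$, and for $j\ge1$,
$$\mathsf{dp}(i,j)=\max\{\mathsf{dp}(i,j-1),\ 1+\mathbb I[s_i>s_j]\,\mathsf{dp}(j,j-1)\}.$$
Each LIS token also carries the running maximum, from which the answer is read.

**Proposition 4.6.** *ED and LIS are delayed, even on binary inputs. Hence a constant-depth log-precision Sparse Transformer of any block size needs $T=\tilde\Omega(L^2)$ to solve either.*

Yang et al. treat ED as a local task. Its DP operands are local, but its input operands are not, and this difference determines the cost. If cell $(i,j)$ also repeats $a_j$ and $b_j$, the problem becomes $O(n)$-local, and Theorem 4.1(c) gives cost $O(L^{3/2})$.

**What happens beyond $L=n^2$?** A hidden vector of dimension $\sqrt L$ can then hold the whole input, and lower bounds become a question of circuit complexity.

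**Proposition 4.7.** *Let $\Sigma=\{0,1\}$ and $B>n$. Suppose the map $(\mathbf s,t)\mapsto\mathbf o_{t+1}$, written in binary, has a constant-depth threshold circuit with $g\le\mathrm{poly}(L)$ gates and polynomially bounded integer weights. Then a constant-depth log-precision Sparse Transformer solves the DP with $D=O(n+g+\log L)$.*

Suppose the conclusion of Corollary 4.3 held for some DP with $n^{2+\varepsilon}\le L\le\mathrm{poly}(n)$. Its table entries would then need $n^{1+\varepsilon/2-o(1)}$ threshold gates at every constant depth. For polynomial-time functions, we know of polynomially superlinear gate bounds only up to depth three (Kane and Williams, 2016).

## 5 When Does the Linear Transformer Do Better?

For linear layers, Theorem 4.2 gives only $D=\tilde\Omega(\sqrt n)$, however long the trace is. We now show that this is the right answer for a broad class of problems.

### 5.1 A motivating example: repeating the input

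The repetition problem needs only the last $n$ values, which fit in a $\sqrt n\times\sqrt n$ matrix. The difficulty is to reuse the space. A linear layer only adds to its accumulators. To subtract an old value, it would have to receive that value as input. But what it reads is available only to higher layers, and the prescribed trace has no spare field in which to pass anything back.

We let new entries outweigh old ones. On negative arguments $\phi$ is exponential, so keys of polynomial magnitude can make each batch of writes dominate all earlier batches. The normalization then removes the old entries from the output. There is one normalizer per row, so a whole row is replaced at once. Values that share a row must therefore expire at about the same time.

### 5.2 Few live values suffice for efficiency

**Definition 5.1.** Suppose position $j$ is an operand of some later position, and let $j^+$ be the last such position. The *lifetime* of $j$ is the interval $[j,j^+)$. A DP has *at most $w$ live values* if no position lies in more than $w$ lifetimes.

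An $m$-local DP has at most $m$ live values. ED and LIS have lifetimes of length $\Theta(L)$, but only $O(n)$ live values. For ED these are the input and the last $r+1$ cells. For LIS they are the input, the cells $(j,j-1)$, and the latest cell.

**Theorem 5.2.** *Consider a DP with at most $w$ live values and lifetimes of length at most $m$, where $1\le w\le m\le L$. Put $\Lambda=1+\lceil\log(m/w)\rceil$. A log-precision Linear Transformer with constant depth and a constant number of heads solves it with*
$$D=O\big(\sqrt{w\Lambda}+\Lambda\big)=\tilde O(\sqrt w).$$
*In particular, $D=O(\sqrt m)$ suffices for every $m$-local DP. If the DP is $m$-local and $L\le\mathrm{poly}(m)$, the positional embedding at $t$ can be taken to be $(t,1)$.*

In the general case, the positional embedding holds a constant number of integers that describe the dependencies of the DP. The construction is in Appendix C.

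**Corollary 5.3.** *For a regular or delayed DP with $O(n)$ live values, the optimal constant-depth log-precision Linear Transformer has $D=\tilde\Theta(\sqrt n)$ and $T=\tilde\Theta(nL)$. The cost is thus $\tilde\Theta(mL)$ for regular $m$-local DPs with $m=\Theta(n)$, and $\tilde\Theta(L^{3/2})$ for ED and LIS.*

So Theorem 4.1(d) is tight. We also obtain the range of validity of each half of Theorem 4.1(b). As a statement about all regular DPs, it extends to $L=o(n^2)$ for the Sparse Transformer. For the Linear Transformer it extends to $L=\tilde O(n)$ and, by the repetition problem, no further.

**Is the rescaling needed?** Call a model *faithful* if it applies the transition correctly to whatever in-range DP values appear in its context, including incorrect ones. The model of Theorem 5.2 is faithful. Say that a Linear Transformer has *exact accumulators* if it uses the plain recurrence with $p$-bit fixed-point entries and exact addition. The increments themselves may be rounded in any deterministic way.

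**Proposition 5.4.** *A faithful Linear Transformer with exact accumulators has $MD^2p=\Omega(L)$, and hence $T=\Omega(L^2/p)$, on ED and on the repetition problem with any $N\ge2n\ge4$.*

For such models, the quadratic bound holds on a local problem however long the trace is.

## 6 Limitations & Conclusion

**Limitations.** The results concern expressiveness with a prescribed trace, and we report no experiments. The sparse lower bounds use the periodic placement of global positions. They do not apply, for example, to a mask that makes the entire prompt global. For DPs with far more than $n$ live values, the cost of the Linear Transformer remains open. Proposition 5.4 does not cover models that are correct only on valid traces.

**Conclusion.** Sparse and Linear Transformers have the same cost when the reasoning is about as long as the input, but they separate when it is longer. The Sparse Transformer with block size $\Theta(\sqrt L)$ remains quadratic on every regular DP with $L=o(n^2)$, and no block size helps on ED or LIS. The Linear Transformer needs only $\tilde O(w)$ operations per token when $w$ values are live, which is optimal on these two tasks.

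## A Technical Lemmas

### A.1 Lemmas for MLP

The two lemmas here are standard; compare Feng et al. (2023). A *small network* has constant depth, ReLU or GeLU units, and width and weights bounded by $\mathrm{poly}(L)$. Such a network is $\mathrm{poly}(L)$-Lipschitz.

**Lemma A.1.** *Let $P,V\le\mathrm{poly}(L)$. Small networks of width $O(P)$ compute the following exactly:*

- *$\mathbb I[x\ge a]$ and $\mathbb I[x=a]$, for an integer $x$ and any $P$ fixed, polynomially bounded integers $a$;*
- *the product $\nu y$, for $\nu\in\{0,\dots,P\}$ and real $|y|\le V$.*

*Proof.* On integers, $\mathbb I[x\ge a]=\mathrm{ReLU}(x-a+1)-\mathrm{ReLU}(x-a)$. The indicator $\mathbb I[x=a]$ is a difference of two such terms. For a bit $b$,
$$by=\mathrm{ReLU}(y-V(1-b))-\mathrm{ReLU}(-y-V(1-b)),$$
which uses two units. Finally, $\nu y=\sum_{a=1}^P\mathbb I[\nu\ge a]\,y$. ∎

**Lemma A.2.** *For every constant $C$, a small network of width $W$ can be evaluated within $L^{-C}$, on polynomially bounded inputs, by $O(1)$ log-precision Transformer layers of dimension $O(W)$.*

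*Proof.* Set the attention weights to zero and obtain biases from a constant coordinate. The identity $\mathrm{GeLU}(y)-\mathrm{GeLU}(-y)=y$ lets a layer copy coordinates or cancel their residual connections. Replace each $\mathrm{ReLU}(y)$ by $\mathrm{GeLU}(Gy)/G$, which differs from it by at most $1/G$. Errors are amplified by at most $\mathrm{poly}(L)$, so a polynomial $G$ suffices. The result is again a small network, so $O(\log L)$ bits make its rounding error small enough. ∎

### A.2 Lemmas for Linear Transformer

Give each position $i$ a *row* $\rho_i\in[d]$, where $d\ge2$, and an *epoch* $\tau_i\in\{0,\dots,L\}$. Among the positions $i\le t$ with $\rho_i=\rho$, let $A_t(\rho)$ be the set of those with the largest epoch.

**Lemma A.3.** *Let $\lambda>0$ and $\Gamma=\lambda(L+1)$. For $a\in[d]$, set*
$$q_{t,a}=-\Gamma\,\mathbb I[a\ne\rho],\qquad k_{i,a}=-\lambda(L-\tau_i)-\Gamma\,\mathbb I[a\ne\rho_i].$$
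*If $A_t(\rho)\ne\emptyset$ and all values are bounded by $V$, then the output of the head at $t$ is within $2VLd\exp(-\lambda)$ of the mean of $\mathbf v_i$ over $A_t(\rho)$.*

*Proof.* All arguments of $\phi$ are nonpositive. Hence the score of position $i$ is $\phi(\mathbf q_t)^\top\phi(\mathbf k_i)=\theta_i\exp(-\lambda(L-\tau_i))$, where
$$\theta_i=\begin{cases}1+(d-1)\exp(-2\Gamma)&\text{if }\rho_i=\rho,\\ 2\exp(-\Gamma)+(d-2)\exp(-2\Gamma)&\text{otherwise.}\end{cases}$$
All members of $A_t(\rho)$ have the same score $\sigma\ge\exp(-\lambda L)$. Any other position in row $\rho$ has score at most $\sigma\exp(-\lambda)$. A position in a different row has score at most $d\exp(-\Gamma)\le\sigma d\exp(-\lambda)$. The normalized weight outside $A_t(\rho)$ is therefore at most $Ld\exp(-\lambda)$, and the claim follows. ∎

The denominator in this construction can be exponentially small. The next lemma shows that log-precision still suffices.

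**Lemma A.4.** *Suppose that $d$ and all queries and keys are bounded by $\mathrm{poly}(L)$, and that the values are bounded by $V$, where $1\le V\le\mathrm{poly}(L)$. Perturbing all queries, keys and values by at most $\delta\le1$ changes the output of a linear head by $O(\delta V)$. Moreover, for every constant $C$, the head can be evaluated within $L^{-C}$ with $p=O(\log L)$ in either setting of Section 4.1.*

*Proof.* The function $\psi=\ln\phi$ is 1-Lipschitz. The perturbation thus multiplies each score by a factor within $\exp(\pm2\delta)$, and each normalized weight by a factor within $\exp(\pm4\delta)$. This proves the first claim. For the second, let $\epsilon$ be a sufficiently small inverse polynomial in $L$.

*Plain recurrence.* Let each operation, including the evaluation of $\phi$, have relative error at most $\epsilon$, apart from underflow. Each term of the numerator and denominator passes through $O(L+d)$ operations. The denominator is a sum of positive terms, so its relative error is $O((L+d)\epsilon)$. The error in the numerator is $O((L+d)\epsilon V)$ times the denominator. The output error is thus $O((L+d)\epsilon V)$. Every feature, and hence the denominator, is at least $\exp(-\mathrm{poly}(L))$. With $O(\log L)$ exponent bits, underflow errors can be made smaller than the denominator by any polynomial factor.

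*Rescaled recurrence.* Row $a$ stores $\mu_a=\max_{i\le t}\psi(k_{i,a})$, together with
$$\hat{\mathbf S}_a=\exp(-\mu_a)\mathbf S_{t,a},\qquad \hat z_a=\exp(-\mu_a)z_{t,a}.$$
Thus $1\le\hat z_a\le L$ and $\|\hat{\mathbf S}_a\|_\infty\le LV$. Errors in $\psi$ perturb the scores as in the first claim, and maxima are computed exactly. Let $\mu_a'$ be the updated maximum. An update multiplies $(\hat{\mathbf S}_a,\hat z_a)$ by $\exp(\mu_a-\mu_a')\le1$ and adds $\exp(\psi(k_{t,a})-\mu_a')\,(\mathbf v_t,1)$. With absolute error $\epsilon$ per operation, the accumulated error is therefore $O(\epsilon L^2V)$.

The output is $\sum_a\beta_a\hat{\mathbf S}_a/\sum_a\beta_a\hat z_a$, where
$$\beta_a=\exp\Big(\psi(q_{t,a})+\mu_a-\max_{b}\,(\psi(q_{t,b})+\mu_b)\Big).$$
Every $\beta_a$ is at most $1$, and one of them equals $1$. So the denominator is at least $1$, and the output error is $\epsilon\cdot\mathrm{poly}(L)$. ∎

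**Lemma A.5.** *Under the hypotheses of Theorem 5.2, let $P=\lceil\sqrt{w\Lambda}\rceil$. One can assign each position $j$ a row $\rho_j$, an epoch $\tau_j$ and a column $\gamma_j\in[P]$, using $O(P+\Lambda)$ rows, so that the following holds. Whenever $t$ lies in the lifetime of $j$, the set $A_t(\rho_j)$ contains $j$ and its members have distinct columns.*

*Proof.* Put the positions that are never operands in one extra row, with epoch and column $1$. For $0\le g<\Lambda$, let $\ell_g=2^gw$. The *class* of any other position is the least $g$ such that its lifetime has length at most $\ell_g$. This exists because $\ell_{\Lambda-1}\ge m$. A position $j$ of class $g$ receives epoch $\lceil j/\ell_g\rceil$.

At most $2w$ positions share a class and an epoch. For $g=0$, an epoch contains only $w$ positions. For $g\ge1$, split the epoch into two halves. Every class-$g$ lifetime is longer than $\ell_g/2$, so those beginning in the same half all contain the last position of that half. There are at most $w$ of them in each half.

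Give each class two banks of $\lceil2w/P\rceil$ rows, each row having $P$ columns. Place the positions of that class with epoch $\tau$ in distinct cells of bank $\tau\bmod2$. A lifetime beginning in epoch $\tau$ ends before epoch $\tau+2$ begins, and that is the earliest time at which the bank is reused. This proves the stated property. The number of rows is $1+2\Lambda\lceil2w/P\rceil=O(P+\Lambda)$. ∎

### A.3 A lemma for Sparse and mixed Transformers

For a model as in Theorem 4.2, define
$$R=M_{\rm sp}(kB-1)+1,\qquad \mathcal C(t)=p\Big(cM_{\rm sp}D\,\frac{t-1}{B}+6M_{\rm lin}D^2\Big).$$

**Lemma A.6.** *For each $t\ge R$, there is a summary of the first $t$ tokens that takes at most $2^{\mathcal C(t)}$ values and has the following property. The summary and the $R$ tokens $\mathbf o_{t-R+1},\dots,\mathbf o_t$ determine everything that the model generates after position $t$.*

*Proof.* Put $t_0=t-R+1$. Set $t_l=t_{l-1}+kB-1$ if layer $l$ is sparse, and $t_l=t_{l-1}$ if it is linear. Then $t_0\le\dots\le t_M=t$. The summary records:

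- for each sparse layer $l$, the vectors $\mathbf x_j^{(l-1)}$ at the global positions $j<t$;
- for each linear layer $l$, its accumulators after position $t_l-1$.

Global positions come last in their blocks, so at most $c(t-1)/B$ of them precede $t$. The summary therefore has at most $\mathcal C(t)$ bits.

We claim that, for $i\ge t_l$, the summary and the tokens $\mathbf o_{t_0},\dots,\mathbf o_i$ determine $\mathbf x_i^{(l)}$. This is immediate for $l=0$. Assume it for $l-1$.

Suppose layer $l$ is sparse. Every position in the window of $i$ is at least $t_l-kB+1=t_{l-1}$, so its input to layer $l$ is determined. A global position $j\le i$ either satisfies $j<t$ and is recorded, or satisfies $j\ge t\ge t_{l-1}$ and is determined by induction. These vectors determine $\mathbf x_i^{(l)}$.

Suppose layer $l$ is linear. Start from the recorded accumulators and run the layer on $\mathbf x_{t_l}^{(l-1)},\dots,\mathbf x_i^{(l-1)}$. These vectors are determined because $t_l=t_{l-1}$.

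The claim for $l=M$ determines $\mathbf o_{t+1}$, then $\mathbf o_{t+2}$, and so on. ∎

## B Proofs of the Theorems in Section 4

### B.1 Proof of Theorem 4.2 and Corollary 4.3

Apply Lemma A.6 at the separator, $t=n+1$. The last $R$ tokens consist of the separator and $R-1\le n/2$ input symbols. Over all inputs, the model therefore generates at most $|\Sigma|^{n/2}\,2^{\mathcal C(n+1)}$ different traces.

It is correct on at least $|\Sigma|^{3n/4}$ inputs, and by regularity their traces are distinct. Hence
$$p\Big(cM_{\rm sp}D\,\frac nB+6M_{\rm lin}D^2\Big)=\mathcal C(n+1)\ \ge\ \frac n4\log|\Sigma|.$$
Dividing by $pn$ gives the stated inequality. If all layers are sparse, then
$$T\ge L^2\cdot\frac{cMD}{B}\ge\frac{L^2\log|\Sigma|}{4p}.$$

Under the hypotheses of the corollary, $MkB=O(\sqrt L)=o(n)$. For large $n$ the theorem applies and gives $D\ge B\log|\Sigma|/(4cMp)$, which implies both claims. ∎

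### B.2 Proof of Theorem 4.5

If $MkB>\alpha L$, then $T\ge MLkB>\alpha L^2$. This case does not occur for large $n$ when $B=o(L)$.

Otherwise $R\le MkB\le\alpha L$. Apply Lemma A.6 at $t=n+R$ to the inputs of Definition 4.4. The last $R$ tokens are the separator and the first $R-1$ tokens of the trace, and these are the same for all the inputs. Since the traces are pairwise distinct, they differ after position $t$. The summaries must therefore be distinct, so
$$\alpha n\le\mathcal C(n+R)\le pcMD\,\frac{n+MkB}{B}.$$
It follows that $D=\Omega(\min\{B,n\}/p)$.

If $B\le n$, then $T\ge L^2D/B=\Omega(L^2/p)$. If $B>n$, then
$$T\ge LD\,(B+L/B)\ge2DL\sqrt L=\Omega(nL\sqrt L/p).\qquad∎$$

### B.3 Proof of Proposition 4.6

**ED.** Let $h=\lfloor r/2\rfloor$. Take $b=0^r$ and $a=0^hx$, with $x\in\{0,1\}^{r-h}$. The first $h$ rows of the table do not depend on $x$, and they contain $hr=\Omega(L)$ tokens.

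The value $\mathsf{dp}(i,i)$ is the number of ones in $a_1\cdots a_i$. Indeed, each one must be deleted or replaced, and replacing them all suffices. The diagonal therefore determines $x$, so the $2^{r-h}$ traces are distinct.

**LIS.** Let $h=\lceil n/2\rceil$ and take $\mathbf s=0^hx$, with $x\in\{0,1\}^{n-h}$. The first $h(h+1)/2=\Omega(L)$ tokens do not depend on $x$. For $i>h$ we have $\mathsf{dp}(i,1)=1+s_i$, so the $2^{n-h}$ traces are distinct.

In both problems $L=\Theta(n^2)$, and Theorem 4.5 gives $T=\tilde\Omega(L^2)$. ∎

### B.4 Proof of Proposition 4.7

Let the positional embedding contain the constant $1$, the binary digits of $t$, and the flags $\mathbb I[t\le n]$, $\mathbb I[t\le B]$ and $\mathbb I[t=B]$. Let it also contain $\mathbf e_t\in\mathbb R^n$ when $t\le n$, and zeros in those coordinates otherwise. A small network forms $s_t\mathbf e_t$ at each input position, by Lemma A.1.

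A first head gives position $j$ the logit $\lambda\,\mathbb I[j\le n]$. For $n<t\le B$ the window contains the whole input, so the head returns $\mathbf s/n$ up to an error of $O(L\exp(-\lambda))$. A head in the next layer uses the logit $\lambda\,\mathbb I[j=B]$. Position $B$ is global, so this head copies the vector to every $t>B$, with an error of the same order.

Select between the two results using $\mathbb I[t\le B]$ and multiply by $n$. Then evaluate each threshold gate by Lemma A.1 and convert the output bits to a token. These steps form a small network of width $O(n+g+\log L)$. By its Lipschitz bound and Lemma A.2, suitable $\lambda,p=O(\log L)$ make the final error less than $1/2$. ∎

## C Proofs of the Theorems in Section 5

### C.1 Proof of Theorem 5.2

Fix the assignment of Lemma A.5, which does not depend on the input. Let $V\le\mathrm{poly}(L)$ bound all tokens. The positional embedding at $t$ contains:

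- the constant $1$ and the triple $(\rho_t,\gamma_t,\tau_t)$;
- the DP state of position $t+1$, if there is one, and the flag $\mathbb I[t+1=L]$;
- for each operand $j$ of position $t+1$, the address $(\rho_j,\gamma_j,\nu)$, where $\nu=|A_t(\rho_j)|$.

If $j$ is an operand of $t+1$, then $t$ lies in the lifetime of $j$, so $1\le\nu\le P$. An absent operand has address $(\rho_t,\gamma_t,0)$.

We use $\kappa$ heads. We take $D=O(P+\Lambda)$ large enough that the head dimension is at least the number of rows and at least $P$ times the token dimension. We first describe the model with exact small networks and exact means.

**Block 1.** By Lemma A.1, compute the one-hot encodings of all rows and columns named in the positional embedding. Then form $\mathbf v_t=\mathbf e_{\gamma_t}\otimes\mathbf o_t$, which holds the current token in column $\gamma_t$ and zeros elsewhere. This takes $O(P)$ products with bits.

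**Block 2.** Assign one head to each operand. The head for operand $j$ uses the values $\mathbf v_i$, and the keys and query of Lemma A.3 with $\rho=\rho_j$. All of these are linear functions of the output of Block 1. The head writes the mean of $\mathbf v_i$ over $A_t(\rho_j)$ into unused coordinates. By Lemma A.5, column $\gamma_j$ of this mean is $\mathbf o_j/\nu$.

**Block 3.** Select column $\gamma_j$ and multiply it by $\nu$, using Lemma A.1. This gives $\mathbf o_j$, or zero for an absent operand.

**Block 4.** Apply MLPs that approximate $f$ and $u$ within $1/4$. According to the flag, output either the next state with its DP value or the final answer. Clear all other coordinates.

**Precision.** This ideal model is within $1/4$ of $\mathbf o_{t+1}$ at every $t$ with $n<t<L$. Blocks 3 and 4 form a small network whose Lipschitz constant $K\le\mathrm{poly}(L)$ does not depend on $\lambda$. Choose $\lambda=O(\log L)$ so that $2KVLd\exp(-\lambda)<1/8$. By Lemma A.3, replacing the exact means by attention adds less than $1/8$ to the error.

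All attention weight matrices, queries and keys are now polynomially bounded. By Lemma A.4, an error in Block 1 or in the projections is amplified by at most $\mathrm{poly}(L)$. Lemmas A.2 and A.4 therefore give an implementation with $O(1)$ layers and $p=O(\log L)$ that adds less than a further $1/8$.

Rounding returns $\mathbf o_{t+1}$ exactly, and induction on $t$ shows that the whole trace is correct. The argument for a single step never uses the correctness of earlier DP values, so the model is faithful.

**Local problems.** For an $m$-local DP, take $w=m$. Then $\Lambda=1$ and $D=O(\sqrt m)$.

Suppose in addition that $L\le\mathrm{poly}(m)$. Let $P=\lceil\sqrt m\rceil+1$, number the rows and columns from zero, and replace the assignment of Lemma A.5 by
$$\tau_j=\lfloor j/P\rfloor,\qquad \gamma_j=j\bmod P,\qquad \rho_j=\tau_j\bmod P.$$
Row $\rho_j$ first receives a larger epoch at position $(\tau_j+P)P\ge j+P(P-1)+1>j+m$. So the conclusion of Lemma A.5 still holds, with
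$$\nu=\min\{t,\ \tau_jP+P-1\}-\max\{1,\ \tau_jP\}+1.$$

Every position $x$ satisfies $x<P^C$ for some constant $C$. Its leading base-$P$ digit is $\sum_{a=1}^{P-1}\mathbb I[x\ge aP^{C-1}]$. Subtracting this digit's contribution and repeating extracts all $C$ digits with a small network of width $O(P)$. The quantities $\tau,\gamma,\rho$ are linear in the digits, and $\nu$ needs only a minimum and a maximum.

The next state and its operand positions, including whether they exist, are approximable by assumption. We approximate them accurately enough for the polynomial Lipschitz constant of the rest of the model. Everything in the positional embedding can thus be computed from the current token and $(t,1)$ in $O(1)$ extra layers. ∎

### C.2 Proof of Corollary 5.3

Theorem 5.2 with $w=O(n)$ and $m=L$ gives the upper bounds. For the lower bounds, a regular or delayed DP has $2^{\Omega(n)}$ distinct traces. Lemma A.6 with $M_{\rm sp}=0$, $R=1$ and $t=n+1$ gives $6pMD^2=\Omega(n)$. Hence $D=\tilde\Omega(\sqrt n)$ and $T=\Omega(nL/p)$. ED and LIS are delayed by Proposition 4.6. ∎

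### C.3 Proof of Proposition 5.4

**Each step can be undone.** Suppose we know a position, its token, and all accumulators after that position. The token and position determine the increment of the first layer, and subtracting it recovers that layer's previous accumulators. We can also compute the output of the first layer, which determines the increment of the second. Continuing upward recovers all previous accumulators.

Now suppose two distinct prefixes of equal length lead to equal accumulators, and let $t$ be the last position at which they differ. Undoing their common suffix shows that the accumulators are already equal after position $t$. Cut both prefixes at $t$ and append the same nonempty sequence of tokens. The model then produces the same output at the last appended position. We show that this contradicts faithfulness in both problems.

**Repetition.** Fix the input and consider the $2^{N-n}$ prefixes that assign arbitrary bits to states $1,\dots,N-n$. Suppose two of them lead to equal accumulators and last differ at state $i$. Cut there, and append states $i+1,\dots,i+n-1$ with value zero. This sequence is nonempty because $n\ge2$. A faithful model must next output the value written at state $i$, which differs between the two prefixes. So all these prefixes lead to distinct accumulators, and $6pMD^2\ge N-n=\Omega(L)$.

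**ED.** Fix $a=b=0^r$ with $r\ge2$. Assign arbitrary bits to the cells $(i,j)$ with $i,j<r$, and zero to the other cells. Suppose two such tables lead to equal accumulators and last differ at $(i,j)$. Cut there, and give the value $2$ to all later cells up to and including $(i+1,j)$. If $y$ is the bit at $(i,j)$, the transition at $(i+1,j+1)$ gives $\min\{3,3,y\}=y$. The two outputs must therefore differ, a contradiction. Hence $6pMD^2\ge(r-1)^2=\Omega(L)$. ∎
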